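\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,natbib,times,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\sfp}{\mathsf p}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{As}[Th]{Assumption}

\title{How Small Must the Self-Distillation Loss Be?\\
A Curse of Dimensionality for Lipschitz Flow Models at Low Noise}
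\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Y26} bounds the Wasserstein error of a one-step generator by its excess self-distillation risk, for data on a low-dimensional surface in $\R^D$ blurred by Gaussian noise of level $\sigma$.
The bound carries a factor $\exp\{\cO(\sigma^{-4})\}$, and we ask how far it can be lowered.
We use the linear interpolant and, as in that paper, denoisers with Lipschitz constant $\cO(\sigma^{-2})$, which amounts to a time-integrated Lipschitz constant $L\asymp\sigma^{-2}\log(1/\sigma)$.
For small $\sigma$, the excess risk needed to guarantee a small constant Wasserstein error is $(1+2L/D)^{-\Theta(D)}$, up to factors polynomial in $D/\sigma$.
The constant in the exponent tends to one if $\sigma\to0$ and $L/D$ tends to zero or to infinity.
So the curse of dimensionality returns once the data lie close to the surface, that is, once $\sigma\sqrt D\leq1$.
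The lower bound holds for a Gaussian target and corrupts most of the generated samples.
Up to the constant in the exponent, it is attained within the network class of that paper, given enough time steps.
It limits what the loss can certify, and does not assert that the empirical risk minimizer itself fails.
\end{abstract}

\section{Introduction}

Self-distillation \citep{BAV25} trains a velocity field and a flow map together.
The velocity is fitted along the interpolation between noise and data, and the flow map is made to follow it.
A statistical guarantee for the resulting one-step generator has two parts: training yields a small excess risk, and a small excess risk yields good samples.

\citet{Y26} carried out both parts for data $g^*(U)+\sigma Z$ in $\R^D$, where $g^*$ is a $\beta$-smooth map of $d$ variables.
The excess risk decays as $n^{-2\beta/(5\beta+2d)}$ in the sample size $n$, and all constants are polynomial in $D$.
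However, the passage from the risk to the Wasserstein distance costs a factor $\exp\{\cO(\sigma^{-4})\}$.
That paper asks whether a mild dependence on $\sigma$ is compatible with a polynomial dependence on $D$, and suggests that log-concavity of the target could remove the factor.
The issue is central to the model.
The signal has norm at most one and the noise has norm about $\sigma\sqrt D$, so the data lie near the surface only if $\sigma\lesssim D^{-1/2}$.
In this range the factor is exponential in $D^2$ or worse.

The factor comes from the Gr\"onwall lemma, and one may suspect that it is an artifact.
The true flow of a Gaussian target is a mere rescaling, and a field that agrees with it in mean square seems to have no room to push most trajectories away.
This leads to the following question.

\begin{quote}
\centering\itshape
How small must the excess risk of a Lipschitz model be\\ before its samples are guaranteed to be accurate?
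\end{quote}

\step{Contributions.}
We answer it for the linear interpolant and small $\sigma$.
Let $L\asymp\sigma^{-2}\log(1/\sigma)$ be the time-integrated Lipschitz constant permitted in \citet{Y26}, and put $\Gamma=D\log(1+2L/D)$.
Factors polynomial in $D/\sigma$ are omitted in this summary.
\begin{enumerate}
\item For the target $\cN(0,\sigma^2I_D)$, we construct a model with a bounded Lipschitz denoiser and excess risk $e^{-c\Gamma}$ that displaces $99\%$ of its samples by a constant (Theorem \ref{th:lower}).
\item We realize this failure in the class of \citet{Y26}, with $N$ Heun steps, denoisers of size $\cO(D\log N)$, and excess risk $N^{-2}+e^{-c\Gamma}$ (Theorem \ref{th:net}).
\item We prove that excess risk $e^{-20\Gamma}$ guarantees constant accuracy for every target in the data model (Theorem \ref{th:upper}).
The exact exponent is $(1+o(1))\Gamma$ if $\sigma\to0$ and $L/D$ tends to zero or to infinity (Corollary \ref{cor}).
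\end{enumerate}

\step{Notation.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\cB(y,\rho)$ for a Euclidean ball, $W_2$ for the 2-Wasserstein distance, and $Z$ for a standard Gaussian vector.
Unless called absolute, the constants $c,C>0$ may depend on the parameters $A,d,\beta,H$ introduced below, and they may change from line to line.
We say that $\sigma$ is \emph{small} if it is below such a constant.
For $v\in\R$ and $w\geq0$, let $\langle v\rangle=\mathrm{dist}(v,\Z)$ and $[v]_w=(-w)\vee(v\wedge w)$.

\subsection{Other Related Works}

\noindent\textbf{Guarantees for deterministic samplers.}\quad
Wasserstein bounds that are exponential in the Lipschitz constant of the learned velocity go back to \citet{AV23} and \citet{BDD24}.
Polynomial bounds are known if one adds Langevin correctors \citep{CCL23}, assumes an accurate Jacobian \citep{LWCC24}, or bounds the second derivatives of the estimate \citep{HHL24}.
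\citet{S26} controls the Lipschitz constant of the true velocity for weakly log-concave targets.

\step{Negative results.}
The closest construction known to us is that of \citet{LWCC24}, in which a tiny score error rounds the sampler to a fine grid.
This makes the total variation error maximal, but hardly moves the samples.
We borrow this rounding as our first step, and our new ingredient is a Lipschitz cascade that amplifies it exponentially at almost no cost in risk.
\citet{Z26} shows that rare trajectories from the far tail can destroy the Wasserstein convergence of discretized samplers, and \citet{C26} stresses that a small score loss does not give stability without control of compression and growth.
Our failure occurs for typical seeds and under a prescribed Lipschitz bound, and we know of no earlier lower bound of this kind.
The minimax lower bounds of \citet{B26} address a different question, namely what any estimator can learn from data.

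\section{Preliminaries and notations}

\noindent\textbf{The linear interpolant.}\quad
Let $X_0\sim\cN(0,I_D)$ and $X_1\sim\sfp^*$ be independent, and let $\sfp_t^*$ be the law of $X_t=(1-t)X_0+tX_1$.
The flow $\Psi_t^*$ of $b^*(y,t)=\E[X_1-X_0\mid X_t=y]$ maps the \emph{seed} $X_0$ to a sample from $\sfp_t^*$.
For $\varsigma\in(0,1]$, define
\[
s(t,\varsigma)=\sqrt{(1-t)^2+t^2\varsigma^2},\qquad
c_1(t,\varsigma)=\partial_t\log s(t,\varsigma),\qquad
c_2(t,\varsigma)=\frac{1-t}{s(t,\varsigma)^2}.
\]
The function $s$ decreases from $1$ to a minimum of at least $\varsigma/\sqrt2$, and then increases to $\varsigma$.
Direct computation gives $c_2\leq1/s$ and
\begin{equation}\label{eq:coef}
c_2=-c_1+\frac{t\varsigma^2}{s^2},\qquad
\frac{c_2}{s}=\partial_t\Big(\frac ts\Big),\qquad
0\leq\int_0^1c_2\,\dd t-\log\frac1\varsigma\leq\frac{\pi\varsigma}2 .
\end{equation}
When $\varsigma$ is the noise level $\sigma$ of the data, we write $s_t,c_1,c_2$.

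\step{Self-distillation.}
A \emph{model} is a velocity $b(y,t)$ together with maps $\Psi_t$, absolutely continuous in $t$, such that $\Psi_0=\mathrm{id}$.
It generates the sample $\Psi_1(X_0)$.
By \citet[Proposition 2.1]{Y26}, its excess self-distillation risk equals
\begin{equation}\label{eq:risk}
\cE=\int_0^1\E\|b(X_t,t)-b^*(X_t,t)\|^2\,\dd t
+\int_0^1\E\|\partial_t\Psi_t(X_0)-b(\Psi_t(X_0),t)\|^2\,\dd t .
\end{equation}
We call the two terms the \emph{velocity error} and the \emph{consistency penalty}.

\step{Heun--spline models.}
We recall Definitions 3.4 and 3.5 of \citet{Y26}.
Given points $P_0,\dots,P_N$, put $P_{-1}=2P_0-P_1$, $P_{N+1}=2P_N-P_{N-1}$ and
$I(t;P_0,\dots,P_N)=\sum_{k=-1}^{N+1}P_kB(Nt-k)$, where $B$ is the cubic B-spline supported on $[-2,2]$.
A Heun--spline model consists of a number $\varsigma\in[\sigma,1]$ and GELU networks $f_0,\dots,f_N$.
With $t_k=k/N$ and $b_k(y)=c_1(t_k,\varsigma)y+c_2(t_k,\varsigma)f_k(y)$, one iterates from $Z_0=x$:
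\[
Y_{k+1}=Z_k+\frac{b_k(Z_k)}N,\qquad Z_{k+1}=Z_k+\frac{b_k(Z_k)+b_{k+1}(Y_{k+1})}{2N}.
\]
Then $\Psi_t(x)=I(t;Z_0,\dots,Z_N)$ and $b(y,t)=c_1(t,\varsigma)y+c_2(t,\varsigma)I(t;f_0(y),\dots,f_N(y))$.

\section{Results}

We first fix the targets and the models under study.
We then give the counterexample, its realization by networks, and the matching guarantee.

\subsection{Assumptions}

The data model is due to \citet{YP25}.
We take the noise level to be equal to the lower bound $\sigma_{\min}$ of \citet{Y26}.

\begin{As}\label{as}
We have $X_1=g^*(U)+\sigma Z$ with $0<\sigma\leq1/2$, where $U$ is uniform on $[0,1]^d$ and independent of $Z$.
Each component of $g^*$ has $\beta$-H\"older norm at most $H$, and $\|g^*(u)\|\leq1$ for all $u$.
\end{As}

Under this assumption, \citet[Proposition 3.3, Lemma B.2 and its proof]{Y26} shows that
\begin{equation}\label{eq:true}
b^*=c_1y+c_2f^*,\qquad\|f^*\|\leq1,\qquad0\preceq\nabla f^*\preceq2\sigma^{-2}I_D,\qquad\|\nabla^2f^*\|\leq32\sigma^{-4}.
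\end{equation}
The hypothesis class of that paper imitates the bound on $\nabla f^*$.
The next definition keeps its constraints and forgets the architecture.

\begin{Def}[admissible models]\label{def}
Fix $A\geq1$ and $R\in(0,\infty]$.
A model is admissible if $b=c_1(t,\varsigma)y+c_2(t,\varsigma)f(y,t)$ for some $\varsigma\in[\sigma,1]$, and the following hold for all $t$:
\begin{itemize}
\item[(i)] the denoiser $f(\cdot,t)$ is bounded by $A\sqrt D$ and is $A\sigma^{-2}$-Lipschitz on $\cB(0,R)$;
\item[(ii)] $\|\Psi_t(x)\|\leq\sigma^{-40}(\|x\|+A\sqrt D)$ for all $x$.
\end{itemize}
\end{Def}

\begin{Prop}\label{prop}
A Heun--spline model with $N\geq1/\sigma$ whose networks satisfy (i) is admissible.
\end{Prop}

The proof is in Appendix \ref{app:prop}.
Thus, for a suitable $A$, the class used in Theorems 3.7 and 3.8 of \citet{Y26} consists of admissible models.
Our results are expressed through
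\[
L=A\sigma^{-2}\int_0^1c_2\,\dd t=A\sigma^{-2}\big(\log(1/\sigma)+\cO(\sigma)\big),
\qquad
\Gamma=D\log\Big(1+\frac{2L}D\Big).
\]

\subsection{Small risk with wrong samples}

Our main result uses the simplest target that Assumption \ref{as} allows.

\begin{Th}[lower bound]\label{th:lower}
Let $g^*\equiv0$, let $D\geq2$, and let $\sigma$ be small.
There is an admissible model with $R=\infty$, $\varsigma=\sigma$, $\|f\|\leq1$ and zero consistency penalty such that the last coordinate of $\Psi_1(X_0)$ is at least $1/40$ with probability at least $0.99$, and
\[
W_2\big(\Law(\Psi_1(X_0)),\sfp^*\big)\geq\frac1{50},\qquad\cE\leq\sigma^{-C}e^{-c\Gamma}.
\]
Moreover, the model can be chosen so that
\begin{itemize}
\item[(i)] $\cE\leq\sigma^{-C}\big(90\,(D/L)\log^3(L/D)\big)^D$, if $L\geq CD$;
\item[(ii)] $\cE\leq e^{-(2-\eps)L}$, if $\eps\in(0,1)$, $D\geq C(\eps)L$ and $\sigma\leq\sigma_0(A,\eps)$.
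\end{itemize}
\end{Th}

The proof is given in Appendix \ref{app:lower}, and its idea is as follows.
The model first rounds the coordinates of its input to an exponentially fine lattice, which costs almost nothing.
A Gaussian vector is exponentially unlikely, in the dimension, to be close to such a lattice.
The model can therefore recognize its own trajectories and act only on them, unseen by the loss.
The Lipschitz constraint limits its speed to a multiple of the lattice spacing.
It uses this speed to merge the lattice into a coarser one, which raises the speed limit, and it repeats this until it can move the samples by a constant.

The target in Theorem \ref{th:lower} is strongly log-concave.
Hence log-concavity cannot remove the exponential factor unless the hypothesis class is narrowed as well.
Also, $\Psi$ is the exact flow of $b$, so the theorem applies equally to flow matching with a perfect ODE solver.

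\begin{Rem}
Suppose that $A\geq2$ and that $g^*$ takes values in a linear subspace of codimension $D'\geq2$.
The normal coordinates are then independent Gaussians, and $f^*$ neither depends on them nor acts on them.
Adding our denoiser to $f^*$ in these coordinates gives the same bounds with $D'$ in place of $D$.
\end{Rem}

\subsection{Realization by neural networks}

The example has exponentially fine structure, but limiting the size of the networks does not exclude it.

\begin{Th}[lower bound for Heun--spline models]\label{th:net}
Let $g^*\equiv0$, let $D\geq2$, let $\sigma$ be small, and let $N\geq(D/\sigma)^C$.
There is a Heun--spline model with $N$ steps, admissible with $R=\infty$, such that
\[
W_2\big(\Law(\Psi_1(X_0)),\sfp^*\big)\geq\frac1{50},\qquad
\cE\leq(D/\sigma)^C\big(N^{-2}+e^{-c\Gamma}\big).
\]
Each of its networks has depth $\cO(\log N)$, width $\cO(D)$, and $\cO(D\log N)$ non-zero parameters, all bounded by $N^C$.
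\end{Th}

The proof is in Appendix \ref{app:net}.
\citet{Y26} takes $N\asymp\sigma^{-2}n^{\beta/(5\beta+2d)}$.
For $(D/\sigma)^C\leq n\leq e^{c\Gamma}$, our networks are within the orders of depth, size and weights allowed there, and
\[
\cE\leq(D/\sigma)^C\,n^{-2\beta/(5\beta+2d)} .
\]
This is the rate of Theorem 3.7 of that paper with a polynomial constant in place of the exponential one.
Even this stronger risk bound would not give a small Wasserstein error at any of these sample sizes.

We emphasize the scope of this conclusion.
The proof of Theorem 3.8 in \citet{Y26} uses only two facts about the empirical risk minimizer: it lies in the class, and its excess risk is small.
Theorem \ref{th:net} limits every argument of this type.
It does not show that the minimizer is itself a failing model, and it is not a minimax lower bound.

\subsection{A matching guarantee}

The next theorem shows that neither another model nor another target does substantially worse.

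\begin{Th}[upper bound]\label{th:upper}
Let Assumption \ref{as} hold, let $\eta\in(0,1/2]$, and put $\ell=\log(D/(\sigma\eta))$.
Consider an admissible model with $R\geq\sqrt D+C\sqrt\ell$.
Suppose that either
\begin{itemize}
\item[(i)] $D\leq L$ and $\log(1/\cE)\geq D\log(L/D)+20D+C\ell$, or
\item[(ii)] $\log(1/\cE)\geq2L+C\ell$.
\end{itemize}
Then $\E\|\Psi_1(X_0)-\Psi_1^*(X_0)\|^2\leq\eta^2$, and so $W_2(\Law(\Psi_1(X_0)),\sfp^*)\leq\eta$.
\end{Th}

The proof is in Appendix \ref{app:upper}.
Case (ii) is the usual Gr\"onwall argument, with the Lipschitz constant integrated over time.
Case (i) rests on the fact that a Lipschitz error which is large at a point is large on a ball.
Combining Theorem \ref{th:lower} with Theorem \ref{th:upper} for $\eta=1/100$ answers our question.

\begin{Cor}\label{cor}
Let $D\geq2$, let $\sigma$ be small, and let $R\geq D/\sigma$.
Let $\cE_*$ be the infimum of $\cE$ over all targets in Assumption \ref{as} and all admissible models whose $W_2$ error is at least $1/50$.
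Then
\[
c\,\Gamma-C\log(1/\sigma)\leq\log(1/\cE_*)\leq20\,\Gamma+C\log(D/\sigma).
\]
If $\sigma\to0$ and $L/D$ tends to $0$ or to $\infty$, then $\log(1/\cE_*)=(1+o(1))\Gamma+\cO(\log(D/\sigma))$.
\end{Cor}

\begin{Rem}
Three cases illustrate the corollary as $\sigma\to0$.
\begin{enumerate}
\item \textbf{Fixed dimension:} $\cE_*=\sigma^{2D+\cO(1)}$, where the $\cO(1)$ term does not depend on $D$.
\item \textbf{Noise as large as the signal:} if $\sigma=D^{-1/2}$, then $\cE_*=(\log D)^{-(1+o(1))D}$.
\item \textbf{High dimension:} if $L\ll D\leq\sigma^{-\cO(1)}$, then $\cE_*=e^{-(2+o(1))L}$.
The Gr\"onwall bound is then sharp, including the constant in the exponent.
\end{enumerate}
\end{Rem}

\section{Conclusion}

For the linear interpolant and denoisers with Lipschitz constant $\cO(\sigma^{-2})$, the self-distillation risk certifies constant accuracy at the level $e^{-\Theta(\Gamma)}$, up to polynomial factors.
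For this purpose, the exponent $\sigma^{-4}$ of \citet{Y26} can be lowered to the order of $\Gamma$ and no further.
A certificate that is polynomial in both $D$ and $1/\sigma$ needs more information about the model than its risk and this Lipschitz bound.
We leave open the exact constant for $L\asymp D$, the optimal dependence on the accuracy $\eta$, and the behaviour of the empirical risk minimizer itself.

\appendix

\section{Proof of Proposition \ref{prop}}\label{app:prop}

The quasi-interpolant has two properties that we also use later.
\begin{itemize}
\item[(S1)] $I(t;P_0,\dots,P_N)$ is a convex combination of the $P_k$ with $|t_k-t|\leq2/N$, and it equals $P_0$ at $t=0$.
\item[(S2)] Its derivative is a convex combination of the vectors $N(P_{k+1}-P_k)$ with $0\leq k<N$ and $|t_k-t|\leq3/N$.
\end{itemize}
Indeed, the shifts of $B$ sum to one.
Substituting $P_{-1}$ changes the weight of $P_1$ to $B(Nt-1)-B(Nt+1)$, which is non-negative and vanishes at $t=0$.
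The right endpoint is symmetric.
Property (S2) follows from the formula for the derivative in terms of quadratic B-splines, because $P_0-P_{-1}=P_1-P_0$ and $P_{N+1}-P_N=P_N-P_{N-1}$.

By (S1), condition (i) passes from the networks to $f$.
Next, $|c_1(t,\varsigma)|\vee c_2(t,\varsigma)\leq\sqrt2/s_t$ and $s_t\geq(1-t+\sigma)/3$.
Hence $\|b_k(y)\|\leq a_k(\|y\|+A\sqrt D)$ with $a_k=5/(1-t_k+\sigma)$.
One Heun step multiplies $\|Z_k\|+A\sqrt D$ by at most $(1+a_k/N)(1+a_{k+1}/N)$.
Since $N\geq1/\sigma$, we have $\sum_ka_k/N\leq5(1+\log(1+1/\sigma))\leq20\log(1/\sigma)$.
The product of all the factors is therefore at most $\sigma^{-40}$, and (S1) gives (ii).
\myendproof

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Put $\Lambda=A\sigma^{-2}$ and $b=c_1y+c_2f$.
Since $g^*\equiv0$, we have $b^*=c_1y$ and $X_t\sim\cN(0,s_t^2I_D)$.
The velocity error is thus at most
\begin{equation}\label{eq:vel}
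2\sigma^{-2}\sup_t\E\|f(s_tZ,t)\|^2 .
\end{equation}
The theorem follows from two lemmas, both valid for any fixed $A>0$.
The first one also covers approximate trajectories, which we need for Theorem \ref{th:net}.

\begin{Lem}[ternary cascade]\label{lem:three}
Let $\sigma$ be small.
Let $\theta\in(0,1/15]$ and integers $m,J$ satisfy
\[
1\leq m\leq(D-1)\wedge L,\qquad T:=1+\frac{\log(1/\theta)}\theta\leq\frac\Lambda{20},\qquad4\log\frac1\sigma\leq J\leq\frac L{2T}.
\]
There is a denoiser $f$, bounded by $1$ and $\Lambda$-Lipschitz in $y$, whose velocity error is at most $\sigma^{-C}(9^{-J}+(90\theta)^m)$.
Moreover, there is a set of seeds of probability at least $0.99$ with the following property.
If an absolutely continuous curve $y_t$ starts in this set and
\begin{equation}\label{eq:forcing}
\int_0^1\|\dot y_t-b(y_t,t)\|\,\dd t\leq\sigma^C3^{-J},
\end{equation}
then its last coordinate at time $1$ is at least $1/40$.
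\end{Lem}

\begin{Lem}[cascade at the Gr\"onwall rate]\label{lem:fast}
Let $\eps\in(0,1)$, $D\geq C(\eps)L$ and $\sigma\leq\sigma_0(A,\eps)$.
There is a denoiser $f$, bounded by $1$ and $\Lambda$-Lipschitz in $y$, whose velocity error is at most $e^{-(2-\eps)L}$.
With probability at least $0.99$, the exact trajectory of $b$ from $X_0$ ends with last coordinate at least $1/40$.
\end{Lem}

\step{Choice of parameters.}
Fix a large absolute constant $\kappa_0$ such that $90\log^3\kappa/\kappa\leq\kappa^{-1/2}$ for $\kappa\geq\kappa_0$.
Put
\begin{equation}\label{eq:param}
D'=D\wedge\lfloor L/\kappa_0\rfloor,\quad\kappa=L/D',\quad m=D'-1,\quad\theta=\frac{\log^3\kappa}\kappa,\quad J_{\max}=\Big\lfloor\frac L{2T}\Big\rfloor .
\end{equation}
Then $T\leq2\kappa/\log^2\kappa\leq2L/\log^2L\leq\Lambda/20$ for small $\sigma$.
Consequently $L/(2T)\geq10\log(1/\sigma)$, and Lemma \ref{lem:three} applies with $J=J_{\max}$.
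Also $J_{\max}\geq\frac14D'\log^2\kappa-1$, so $9^{-J_{\max}}\leq\kappa^{-D'}$.
Since $1/\theta\leq\Lambda$, we obtain
\begin{equation}\label{eq:best}
9^{-J_{\max}}+(90\theta)^m\leq\sigma^{-C}\Big(\frac{90\log^3\kappa}\kappa\Big)^{D'}\leq\sigma^{-C}\kappa^{-D'/2}\leq\sigma^{-C}e^{-c\Gamma}.
\end{equation}
The last inequality is immediate if $D'=D$, and otherwise it follows from $D'\asymp L$ and $\Gamma\leq2L$.
This gives the general bound and claim (i).
Lemma \ref{lem:fast} gives claim (ii).

\step{Completing the model.}
Let $\Psi$ be the exact flow of $b$, so that the consistency penalty vanishes.
The second identity in \eqref{eq:coef} and $\|f\|\leq1$ give
\begin{equation}\label{eq:growth}
\|\Psi_t(x)-s_tx\|\leq t ,
\end{equation}
so the model is admissible.
For small $\sigma$, the last coordinate of $X_1$ is at most $1/1000$ with probability at least $0.99$.
Suppose that the last coordinate of $\Psi_1(X_0)$ is at least $1/40$ with probability at least $0.98$.
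Then in any coupling the two differ by at least $0.024$ with probability at least $0.97$, and so $W_2\geq1/50$.
\myendproof

\subsection{Proof of Lemma \ref{lem:three}}

\noindent\textbf{Change of variables.}\quad
Put $z=y/s_t$ and $\tau(t)=\Lambda\int_0^tc_2$.
Given a field $F(z,\tau)$ that is $1$-Lipschitz in $z$, define
\begin{equation}\label{eq:fF}
f(y,t)=\Lambda s_tF(y/s_t,\tau(t)).
\end{equation}
Then $f$ is $\Lambda$-Lipschitz in $y$, and the equation $\dot y=b(y,t)$ becomes $\dd z/\dd\tau=F(z,\tau)$.
Let $t_*=1-2\sigma$ and $\tau_*=\tau(t_*)$.
From $s_{t_*}\leq\sqrt5\sigma$ and $-c_1\leq c_2$ we get
\begin{equation}\label{eq:s}
s_t\leq\sqrt5\,\sigma\,e^{(\tau_*-\tau(t))/\Lambda},\qquad t\leq t_* .
\end{equation}
Taking $t=0$ shows that $\tau_*=(1-o(1))L$ as $\sigma\to0$.

\step{Gates.}
We identify $\R^m$ with the first $m$ coordinates of $\R^D$.
For a $1$-periodic set $E\subset\R$ with at most $K$ points per period and for $g>0$, define
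\[
G_E(v)=\frac1m\sum_{i=1}^m\mathrm{dist}(v_i,E),\qquad
\chi_{E,g}(v)=1\wedge\big(2-G_E(v)/g\big)_+ .
\]
The gate $\chi_{E,g}$ is $(g\sqrt m)^{-1}$-Lipschitz and equals $1$ where $G_E\leq g$.
For $\delta\leq1$, the density of $Z_i/\delta$ modulo $1$ is a Riemann sum of the Gaussian density with mesh $\delta$.
That density has total variation less than $1$, so the sum differs from $1$ by at most $\delta$.
Hence $\E\exp\{-\mathrm{dist}(Z_i/\delta,E)/g\}\leq4Kg$, and the Markov inequality yields
\begin{equation}\label{eq:gate}
\p\big(\chi_{E,g}(Z/\delta)>0\big)\leq(4e^2Kg)^m\leq(30Kg)^m .
\end{equation}
Let $\varphi$ be the odd $1$-periodic function with $\varphi(v)=v\wedge(2-4v)$ on $[0,1/2]$.
It is $4$-Lipschitz and bounded by $2/5$, and $\varphi(v)=v$ for $|v|\leq2/5$.
For $w>0$ and any $(g\sqrt m)^{-1}$-Lipschitz function $\chi:\R^m\to[0,1]$, the field
\begin{equation}\label{eq:V}
V(v)=-\big([\varphi(v_i)]_{w\chi(v)}\big)_{i\leq m}
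\quad\text{satisfies}\quad
\|V\|\leq w\sqrt m,\quad\mathrm{Lip}(V)\leq4+w/g ,
\end{equation}
because $[v]_w$ is $1$-Lipschitz in each argument.
The field vanishes wherever $\chi$ does.

\step{The merging stages.}
Define
\[
\delta_J=1\wedge\frac1{5\Lambda\sigma\theta\sqrt m},\qquad\delta_j=3^{j-J}\delta_J,\qquad\mu=\theta\delta_J\sqrt m\leq\frac1{5\Lambda\sigma}.
\]
Stage $j\in\{0,\dots,J\}$ runs the equation $\dd v/\dd S=V(v,S)$ for $v=z/\delta_j$ and $0\leq S\leq S_j$.
Here $V$ is the field \eqref{eq:V} with $w=1/2$ and the following gates.
\begin{itemize}
\item In stage $0$, we take $\chi\equiv1$ and $S_0=\log(1000m/\theta)$. The Lipschitz constant is at most $\lambda_0=4$.
\item In stage $j\geq1$, we take $\chi=\chi_{E_S,\theta}$ with $E_S=\Z+\{0,\pm e^{-S}/3\}$, and $S_j=\log(1/\theta)$. The Lipschitz constant is at most $\lambda_j=1/\theta$.
\end{itemize}
Stage $j$ is given a $\tau$-interval of length $1+\lambda_jS_j$, which equals $T$ for $j\geq1$.
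On this interval, let $\psi(\tau)$ be the distance to the endpoints, capped at $1$, and set
\[
\frac{\dd S}{\dd\tau}=\frac{\psi(\tau)}{\lambda_j},\qquad F(z,\tau)=\frac{\psi(\tau)}{\lambda_j}\,\delta_jV(z/\delta_j,S(\tau)).
\]
Then $S$ runs from $0$ to $S_j$, and $F$ is $1$-Lipschitz in $z$.
We place the intervals consecutively so that the last one ends at $\tau_*$, and set $F=0$ before the first.
They fit, since their total length is at most $L/2+C\log(1/\sigma)$.

\step{The final push.}
Let $M=\sqrt{2m\log(1/\theta)}$, and let $e_D$ be the last basis vector.
For $t\geq t_*$, set
\begin{equation}\label{eq:push}
F=\Big(\nu\wedge\max\big\{\mu\chi_{\Z,\theta}(z/\delta_J),\,z_D-M\big\}\Big)e_D,
\qquad
\nu=\frac{1\wedge((t-t_*)/\sigma)}{10\Lambda s_t}.
\end{equation}
This field is $1$-Lipschitz by the choice of $\mu$.
Note that $\nu\leq1/(5\Lambda\sigma)\leq1$.

\step{Bounding the denoiser and the risk.}
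In stage $j\geq1$ we have $\|F\|\leq3^{j-J}\mu/2$.
Since $T\leq\Lambda$, formulas \eqref{eq:fF} and \eqref{eq:s} give
\begin{equation}\label{eq:fbound}
\|f\|\leq\frac{3^{j-J}s_t}{10\sigma}\leq\frac{\sqrt5}{10}\,3^{j-J}e^{J-j+1}\leq1 .
\end{equation}
In stage $0$ we have $\|f\|\leq3^{-J}/(40\sigma\theta)\leq C\sigma^{-3}3^{-J}\leq1$.
During the final push, $\|f\|\leq1/10$.
At any time after stage $0$, \eqref{eq:gate} and $\p(Z_D>M)\leq\theta^m$ show that $f(s_tZ,t)\neq0$ with probability at most $(90\theta)^m$.
The bound on the velocity error now follows from \eqref{eq:vel}.

\step{Trajectories during the merging stages.}
Call a seed $x$ good if $|x_D|\leq3$ and $\mathrm{dist}(x_i/\delta_0,\Z+\frac12)\geq1/(1000m)$ for all $i\leq m$.
This has probability at least $1-0.003-0.004\geq0.99$.
Fix a good seed, and let $z^\circ$ be its trajectory when every gate is replaced by $1$.

We claim that $\langle z_i^\circ/\delta_j\rangle\leq2\theta/5$ for all $i\leq m$ at the end of stage $j$.
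In stage $0$, the distance from $v_i$ to $\Z+\frac12$ grows as $e^{4S}$ until it reaches $1/10$, which takes time at most $\log(1000m)$.
From then on $\langle v_i\rangle\leq2/5$ decays as $e^{-S}$, which proves the claim for $j=0$.
In stage $j\geq1$, each $v_i$ starts within $\theta/2$ of $\frac13\Z=E_0$, by induction.
Its offset from the nearest integer is at most $1/3+\theta/2$ and is multiplied by $e^{-S}$.
So $v_i$ stays within $\theta/2$ of $E_S$, and the claim holds at the end of the stage.

It follows that, in stages $j\geq1$, the gate equals $1$ on the ball $\cB(z^\circ,\theta\delta_0/2)$.
Since $1/3+\theta\leq2/5$, the field $F$ is affine on this ball, with a negative semidefinite gradient.
In particular, $z^\circ$ is a trajectory of $F$.
Now let $y_t$ start at $x$ and satisfy \eqref{eq:forcing}.
Then $z=y/s_t$ solves the equation of $F$ with a forcing term of total size $\xi\leq\sqrt2\sigma^{C-1}3^{-J}$.
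Stage $0$ amplifies $\|z-z^\circ\|$ by a factor of at most $e^{4S_0}$, and the later stages do not amplify it while $z$ stays in the ball.
Both $e^{4S_0}$ and $1/(\theta\delta_J)$ are bounded by fixed powers of $1/\sigma$.
If $C$ in \eqref{eq:forcing} is large enough, then $e^{4S_0}\xi<\theta\delta_0/2$, so $z$ stays in the ball until time $t_*$.
After that time the first $m$ coordinates move only through the forcing.
Therefore $\chi_{\Z,\theta}(z/\delta_J)=1$ for all $t\geq t_*$.

\step{Trajectories during the final push.}
Let $\bar z_D$ be $z_D$ minus its accumulated forcing.
It starts at $x_D\geq-3$, is non-decreasing, and stays within $\xi\leq1$ of $z_D$.
Call a time $t\geq t_*$ slow if $\dd\bar z_D/\dd\tau<\nu$.
If $\delta_J<1$, then $\mu\geq\nu$ and there are no slow times.
Otherwise $\mu=\theta\sqrt m$ and $\theta\leq1/(5\Lambda\sigma)=o(1)$.
At a slow time, \eqref{eq:push} gives $\bar z_D<M+2$ and $\dd\bar z_D/\dd\tau\geq\mu$.
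So the slow times have $\tau$-measure at most
\[
\frac{M+5}\mu\leq\frac{\sqrt{2\log(1/\theta)}+5}\theta=o(T)=o(\Lambda),
\]
and their contribution to $\int\nu\,\dd\tau$ is $o(1/\sigma)$.
On the other hand, \eqref{eq:coef} gives
\[
\int\nu\,\dd\tau\geq\frac1{10}\int_{1-\sigma}^1\frac{c_2}{s_t}\,\dd t
=\frac1{10}\Big(\frac1\sigma-\frac{1-\sigma}{s_{1-\sigma}}\Big)\geq\frac{1-2^{-1/2}}{10\sigma}.
\]
At time $1$, the last coordinate of $y=\sigma z$ is thus at least $0.029-o(1)\geq1/40$.
\myendproof

\subsection{Proof of Lemma \ref{lem:fast}}

We modify the merging stages so that the spacing grows by a large factor $K$ in $\tau$-time close to $\log K$.
For most of a stage, the gate now detects the incipient contraction towards the new lattice.

\step{Parameters and good seeds.}
Let $\theta=1/100$ and $w=\eps/100$, and let $K$ be a large integer depending only on $w$.
Put $m=\lceil K^2L\rceil$, which is less than $D$ by assumption.
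Define $\delta_J$ and $\mu$ as before, and let $\delta_j=K^{j-J}\delta_J$, where $J\leq L$ is chosen below.
For small $\sigma$ we have $\delta_J\leq1/K$.

Call $v\in\R^m$ balanced if the empirical distribution function of its coordinates modulo $1$ is uniformly within $2/K$ of that of the uniform law.
By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{M90}, an empirical distribution function deviates from its mean by more than $1/K$ with probability at most $2e^{-2m/K^2}$.
So $Z/\delta_j$ is balanced except with probability $2e^{-2L}$.
For a balanced vector, $|G_\Z-1/4|\leq2/K$, and the fraction of coordinates in any arc of $\R/\Z$ is within $4/K$ of its length.

Call a seed good if $|x_D|\leq3$ and $x/\delta_j$ is balanced for all $j\leq J$.
This has probability at least $0.99$.
Stage $i$ will move each coordinate by at most $\delta_i/2$.
Hence, at the start of stage $j$, each coordinate of $v=z/\delta_j$ is within $1/K$ of that of $x/\delta_j$.
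At this moment $G_\Z(v)\leq1/4+3/K$, and the fraction of coordinates in any arc is within $6/K$ of its length.

\step{The flow with open gates.}
With $\chi\equiv1$, the field \eqref{eq:V} moves each coordinate by $\dd v_i/\dd S=-[\varphi(v_i)]_w$, and $\langle v_i\rangle$ does not increase.
Every stage runs for a time $\bar S=\bar S(w)\geq1$ that brings all points at distance at least $\theta/20$ from $\Z+\frac12$ to within $\theta/4$ of $\Z$.
The remaining coordinates form a fraction of at most $\theta/5$, so $G_\Z(v)\leq\theta/2$ at the end of each stage.

The coordinates that start with $\langle v_i\rangle\in[2w,1/2-w]$ form a fraction of at least $1-7w$, and they move at speed $w$ for $S\leq1$.
Put $S_*=5/(Kw^2)\leq1/8$ and $g(S)=(1-8w)w(S\wedge1)$.
Then, for $S\geq S_*$,
\begin{equation}\label{eq:drop}
G_\Z(v)\leq\frac14+\frac3K-(1-7w)w(S\wedge1)\leq\frac14-\frac2K-g(S).
\end{equation}

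\step{Two gates.}
Stage $0$ has $\chi\equiv1$ and Lipschitz constant $\lambda(S)=4$.
Each stage $j\geq1$ has two parts.

For $S<S_*$, let $E_S$ be the image of $K^{-1}\Z$ under the scalar flow, and use $\chi_{E_S,\theta/K}$.
The previous stage ensures that $G_{E_0}(v)\leq\theta/(2K)$ at $S=0$.
The scalar flow expands distances by at most $e^{4S_*}\leq2$, so the gate equals $1$ along good trajectories.
By \eqref{eq:gate}, it is non-zero at $Z/\delta_j$ with probability at most $0.3^m\leq e^{-2L}$.
By \eqref{eq:V}, we may take $\lambda(S)=4+K$.

For $S\geq S_*$, use
\[
\chi(v)=1\wedge\frac{(1/4-2/K-G_\Z(v))_+}{g(S)} .
\]
This gate equals $1$ along good trajectories by \eqref{eq:drop}, and it vanishes on balanced vectors.
By \eqref{eq:V}, we may take $\lambda(S)=4+1/((1-8w)(S\wedge1))$.

\step{Deriving the final bound.}
Set $\dd\tau=\lambda(S)\,\dd S$ and $F=\delta_jV(z/\delta_j,S)/\lambda(S)$, so that $F$ is $1$-Lipschitz.
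For large $K$, each stage $j\geq1$ has $\tau$-length
\[
T=\int_0^{\bar S}\lambda(S)\,\dd S\leq\frac{\log K}{1-8w}+C(w)\leq\frac{\log K}{1-9w}.
\]
We take $J=\lfloor(\tau_*-4\bar S)/T\rfloor$ and let the last stage end at $\tau_*$.
Then $J\log K\geq(1-9w-o(1))L$.
We finish with the push \eqref{eq:push}.
Its gate equals $1$ on good trajectories and there are no slow times, so their last coordinate ends at $1/40$ or above.

In stage $j$ we have $\|F\|\leq K^{j-J}\mu/4$, and every stage is shorter than $\Lambda$.
Thus $\|f\|\leq1$ as in \eqref{eq:fbound}, and $\|f\|\leq K^{-J}/\sigma$ in stage $0$.
At all later times, $f(s_tZ,t)\neq0$ with probability at most $2e^{-2L}$.
By \eqref{eq:vel}, the velocity error is at most $C\sigma^{-4}(K^{-2J}+e^{-2L})\leq e^{-(2-\eps)L}$ for $\sigma\leq\sigma_0(A,\eps)$.
\myendproof

\section{Proof of Theorem \ref{th:net}}\label{app:net}

We first turn each time slice of the cascade into a network.

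\begin{Lem}\label{lem:net}
Let $f$ be the denoiser of Lemma \ref{lem:three}, and let $N\geq3^J\vee(D/\sigma)$.
For each $t$ there is a GELU network $\tilde f$, of the size stated in Theorem \ref{th:net}, such that
\[
\|\tilde f\|\leq1+1/N,\qquad\mathrm{Lip}(\tilde f)\leq C_0\Lambda,\qquad\|\tilde f(y)-f(y,t)\|\leq3(1+\|y\|)/N\quad\text{for all }y.
\]
Here $C_0\geq1$ is an absolute constant.
\end{Lem}

\step{The model.}
Apply Lemma \ref{lem:three} with $A/C_0$ in place of $A$.
By concavity, this reduces $\Gamma$ by a factor of at most $C_0$.
Take $m$ and $\theta$ from \eqref{eq:param}, and $J\leq J_{\max}$ to be chosen below.
Let $f_k$ be the network of Lemma \ref{lem:net} at time $t_k$, and let $(\tilde b,\Psi)$ be the Heun--spline model with $\varsigma=\sigma$.
It is admissible by Proposition \ref{prop}.

\step{Discretization error.}
Let $P$ denote quantities bounded by $(D/\sigma)^C$, uniformly in $J$ and $N$.
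The field $b=c_1y+c_2f$ is $P$-Lipschitz in $y$.
It is also $P(1+\|y\|)$-Lipschitz in $t$.
Within each stage and within the push, this follows from the defining formulas, since $\delta_j\leq1$ and $1/\theta\leq\Lambda$.
At the junctions, $\psi$ and $\nu$ vanish, so $f$ is continuous there.

By Appendix \ref{app:prop}, all Heun iterates have norm at most $P(1+\|x\|)$.
Thus $Y_{k+1}$ and $Z_{k+1}$ are within $P(1+\|x\|)/N$ of $Z_k$.
Properties (S1) and (S2), together with Lemma \ref{lem:net}, give
\begin{equation}\label{eq:disc}
\|\tilde b(y,t)-b(y,t)\|\leq\frac{P(1+\|y\|)}N,\qquad
\|\partial_t\Psi_t(x)-b(\Psi_t(x),t)\|\leq\frac{P(1+\|x\|)}N .
\end{equation}

\step{Deriving the final bound.}
Take $J=J_{\max}\wedge\lfloor\log_3(N(\sigma/D)^{C_1})\rfloor$ with a large constant $C_1$.
Then $3^J\leq N$, and the assumption on $N$ ensures that $J\geq4\log(1/\sigma)$.
By \eqref{eq:disc}, the curve $\Psi_t(x)$ satisfies \eqref{eq:forcing} whenever $\|x\|\leq10\sqrt D$, an event of probability at least $0.99$.
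The last coordinate of $\Psi_1(X_0)$ is therefore at least $1/40$ with probability at least $0.98$.
As in Appendix \ref{app:lower}, this gives $W_2\geq1/50$.
Finally, \eqref{eq:risk}, \eqref{eq:disc}, Lemma \ref{lem:three} and \eqref{eq:best} yield
\[
\cE\leq P\big(N^{-2}+9^{-J}+(90\theta)^m\big)\leq P\big(N^{-2}+e^{-c\Gamma}\big).
\]
\myendproof

\subsection{Proof of Lemma \ref{lem:net}}

\noindent\textbf{An expression in absolute values.}\quad
First replace each input $y_i$ by $[y_i]_N$.
The rescaled coordinates $v_i=y_i/(s_t\delta_j)$ are then bounded by $N^C$.
Following \citet{T16}, we compose the folds $v\mapsto|v|-2^l/4$ for $l=Q,Q-1,\dots,0$.
The result is $1/4-\langle v\rangle$ for $|v|\leq2^{Q-1}$, so $Q=\cO(\log N)$ suffices.
Moreover,
\[
\varphi(v)=\big[1-4\langle v-\tfrac14\rangle\big]_{\langle v\rangle},\quad
\mathrm{dist}(v,E_S)=\langle v\rangle\wedge\big|\langle v\rangle-\tfrac13e^{-S}\big|,\quad
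[v]_w=\frac{|v+w|-|v-w|}2 ,
\]
and a minimum or maximum of two numbers needs one absolute value.
So $f(\cdot,t)$ at the clipped input is computed by affine maps, $\cO(D)$ copies of $\langle\cdot\rangle$, and $\cO(D)$ further absolute values, nested to a bounded depth.

\step{Smoothing.}
Replace every absolute value by $a(v)=\epsilon\,\gelu(v/\epsilon)+\epsilon\,\gelu(-v/\epsilon)$, where $\epsilon$ is a large negative power of $N$.
Values are carried between layers by the identity $v=\gelu(v)-\gelu(-v)$.
This gives a network $\tilde f$ of the stated size.
We have $|a(v)-|v||\leq\epsilon$ and $|a'|\leq2$, and also $|a'(v)|\leq1+1/Q$ for $|v|\geq1/16$.

Suppose that some fold receives an input of modulus at most $1/16$.
Then the input of each later fold is within $1/16+Q\epsilon\leq1/8$ of a number of modulus at least $1/4$.
So at most one fold in a chain receives such an input, and the smoothed version of $\langle\cdot\rangle$ has Lipschitz constant at most $2(1+1/Q)^{Q+1}\leq8$.
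Thus each building block keeps an absolute Lipschitz constant.
The chain rule bounds behind \eqref{eq:V} and \eqref{eq:push} involve no cancellations, so they lose only an absolute factor $C_0$.

For small enough $\epsilon$, the network is everywhere within $1/N$ of the value of $f$ at the clipped input.
This proves the bound on $\|\tilde f\|$, and the error bound for $\|y\|\leq N$.
For $\|y\|>N$, the error is at most $3$.
\myendproof

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

Write $y_t=\Psi_t^*(X_0)$, $\hat y_t=\Psi_t(X_0)$ and $\Delta_t=\|\hat y_t-y_t\|$.
Let $u=b-b^*$ and $e_t=\partial_t\hat y_t-b(\hat y_t,t)$.
Recall that $y_t\sim\sfp_t^*$.

\step{Reduction to a probability bound.}
Inequality \eqref{eq:growth} also holds for $\Psi^*$.
With Definition \ref{def}(ii), it gives $\E\Delta_1^4\leq M_4:=(D/\sigma)^C$.
By the Cauchy--Schwarz inequality, it suffices to prove that $\p(\Delta_1>\eta/2)\leq q$, where $q=\eta^4/(4M_4)$.
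Note that $\log(1/q)\leq C\ell$.
Put $R_0=\sqrt D+\sqrt{2\log(4/q)}+1$, so that $R\geq R_0+1$ by assumption.
By Gaussian concentration, the event $\Omega=\{\|X_0\|\leq R_0-1\}$ has probability at least $1-q/4$.
On this event, $\|y_t\|\leq R_0$ for all $t$.

\step{Case (ii).}
On $\Omega$, and as long as $\Delta_t\leq1$, we have almost everywhere
\[
\dot\Delta_t\leq\big(c_1(t,\varsigma)+A\sigma^{-2}c_2(t,\sigma)\big)\Delta_t+\|u(y_t,t)\|+\|e_t\| .
\]
The positive part of $c_1(\cdot,\varsigma)$ has integral at most $\log\sqrt2$.
Hence $\Delta_t\leq\sqrt2e^L\int_0^1(\|u(y_t,t)\|+\|e_t\|)\,\dd t$.
This integral has second moment at most $2\cE$.
The bound therefore exceeds $\eta/2$ with probability at most $16e^{2L}\cE/\eta^2\leq q/2$, which settles case (ii).
The remaining steps treat case (i).

\step{Expansion of the true flow.}
Let $\gamma_t=c_2\operatorname{tr}\nabla f^*(y_t,t)$.
By \eqref{eq:true}, $\nabla b^*(y_t,t)\preceq(c_1+\gamma_t)I_D$ and $\gamma_t\geq0$.
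The Liouville formula and a change of variables give
\[
\int_0^1\gamma_t\,\dd t=\log\frac{\sfp_0^*(X_0)}{\sigma^D\sfp^*(y_1)}
\leq-\log\int_{[0,1]^d}\exp\Big(-\frac{\|y_1-g^*(v)\|^2}{2\sigma^2}\Big)\dd v .
\]
Here $y_1$ has the law of $g^*(U)+\sigma Z$.
By H\"older continuity, the set of $v$ with $\|g^*(v)-g^*(U)\|\leq\sigma$ has measure at least $(\sigma/D)^C$.
So the right-hand side is stochastically dominated by $(\|Z\|+1)^2/2+C\log(D/\sigma)$.
Consequently,
\begin{equation}\label{eq:expand}
\int_0^1\gamma_t\,\dd t\leq H_0:=D+C\ell\qquad\text{with probability at least }1-q/4 .
\end{equation}

\step{The velocity error at the perturbed point.}
We bound $u(\hat y_t,t)$ by local averages around $y_t$, in the spirit of \citet{CDL08}.
On $\cB(0,R)$, the field $u(\cdot,t)$ has Lipschitz constant at most
\[
\lambda_t=|c_1(t,\varsigma)|+|c_1(t,\sigma)|+(A+2)\sigma^{-2}c_2(t,\sigma),\qquad\int_0^1\lambda_t\,\dd t\leq2\log(2/\sigma)+3L\leq4L .
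\]
Define
\[
\theta=\frac DL\leq1,\quad\zeta=\frac{\eta\sigma^5}{64(R_0+2)},\quad Q=\sqrt2\,e^{8D+H_0+1},\quad J=\lceil\log_2(8Q)\rceil,\quad\rho_j=2^{-j}\zeta .
\]
Let $a_t$ be the sum, over $0\leq j\leq J$, of the averages of $\|u(\cdot,t)\|^2$ over the balls $\cB(y_t,\rho_j)$.
We have $\|\nabla\log\sfp_t^*(y)\|\leq2\sigma^{-2}(\|y\|+1)$.
Hence $\sfp_t^*(y)\leq2\sfp_t^*(y')$ whenever $\|y\|\leq R_0$ and $\|y'-y\|\leq\zeta$.
The Fubini theorem then gives
\begin{equation}\label{eq:avg}
\int_0^1\E[a_t\mathbf 1_\Omega]\,\dd t\leq2(J+1)\cE .
\end{equation}

Work on $\Omega$, put $\delta_t=\Delta_t+\rho_J$, and suppose that $\delta_t\leq\zeta/2$.
Choose $j$ with $2\delta_t\leq\rho_j\leq4\delta_t$.
The ball $\cB(\hat y_t,\theta\delta_t)$ lies in $\cB(y_t,\rho_j)$ and occupies a fraction of at least $(\theta/4)^D$ of its volume.
If $\|u(\hat y_t,t)\|>2\theta\lambda_t\delta_t$, then $\|u\|\geq\|u(\hat y_t,t)\|/2$ on the smaller ball.
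In either case,
\begin{equation}\label{eq:point}
\|u(\hat y_t,t)\|\leq2\theta\lambda_t\delta_t+2(4/\theta)^{D/2}\sqrt{a_t}.
\end{equation}

\step{Deriving the final bound.}
We have $\partial_t(\hat y_t-y_t)=b^*(\hat y_t,t)-b^*(y_t,t)+u(\hat y_t,t)+e_t$.
Also $\|\nabla^2b^*\|\leq64\sigma^{-5}\leq1/\zeta$ by \eqref{eq:true}.
On $\Omega$, and as long as $\delta_t\leq\zeta/2$, inequality \eqref{eq:point} therefore gives
\[
\dot\delta_t\leq\big((c_1)_++\gamma_t+1+2\theta\lambda_t\big)\delta_t+\|e_t\|+2(4/\theta)^{D/2}\sqrt{a_t}.
\]
Note that $\int_0^12\theta\lambda_t\,\dd t\leq8D$.
On the event in \eqref{eq:expand}, the Gr\"onwall lemma yields
\[
\delta_t\leq Q(\rho_J+\Xi)\leq\frac\zeta8+Q\,\Xi,\qquad\Xi=\int_0^1\Big(\|e_t\|+2(4/\theta)^{D/2}\sqrt{a_t}\Big)\dd t .
\]
By \eqref{eq:avg} and the Markov inequality,
\[
\p\big(\Omega\cap\{Q\,\Xi>\zeta/8\}\big)\leq\frac{C(J+1)Q^2(4/\theta)^D\cE}{\zeta^2}\leq(L/D)^De^{20D+C\ell}\,\cE .
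\]
Under condition (i), with a sufficiently large constant, this is at most $q/2$.
Outside an event of probability $q$, the function $\delta_t$ thus never exceeds $\zeta/4$, and so $\Delta_1\leq\eta/2$.
\myendproof

\end{document}
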